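\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Identifying sparse circle maps\\ from their invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unordered snapshots of a dynamical system reveal its invariant measure but none of its transitions, and in general this is not enough to identify the system. We prove that for circle maps given by trigonometric polynomials it is enough. More precisely, two non-affine maps of this kind that preserve the same density, bounded above and below, differ by one of finitely many isometries of the circle. No genericity and no bound on degrees or frequencies is assumed. Under Gaussian noise the same holds for all non-affine maps of nonzero degree, and the noise level is determined as well. For expanding or noisy $s$-sparse maps, the masses of $4s+5$ random arcs suffice.
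\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Circle maps are standard models for driven oscillators and other cyclic processes, and the map usually has to be learned from data. Krahmer, K\"uhn and Sissouno \cite{KKS} study this task when the map $f$ is a sparse trigonometric polynomial. Their data are pairs
\[
\big(x_i,\;f(x_i)+\eta_i\big),\qquad i=1,\dots,M,
\]
where $\eta_i$ is Gaussian noise and the points $x_i$ are distributed according to an invariant measure $\nu$ of $f$. They stress that, unlike in ordinary compressed sensing, the sampling measure depends on the unknown function, and they treat this dependence as an obstacle. It can also be read as information. Are the function values needed at all, or does $\nu$ alone determine $f$? This is the relevant question when only unordered snapshots are available, and it underlies methods that fit a model by matching invariant measures \cite{YNNMP}.

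For general maps the answer is no. The inverse Frobenius--Perron problem, which asks for a map with a prescribed invariant density, has as many solutions as there are maps preserving Lebesgue measure \cite{FHL}. Uniqueness theorems for maps therefore usually draw on additional data, such as stationary densities under several external inputs \cite{NCL}, invariant measures in time-delay coordinates \cite{BMY}, or the images of several generic densities \cite{BY}. For diffusions, where the stationary equation is linear in the drift, one density can suffice under structural assumptions \cite{LL,SD}.

The closest result we know is the classification by Ding, Peng and Sun \cite{DPS} of the maps $\beta x+\alpha \bmod 1$ that share an invariant density. It extends work of Brown and Yin and of Huang and Wang for $\alpha=0$, and it rests on Parry's formula for the density. For the measure of maximal entropy of a rational map there are the rigidity theorems of Levin and Przytycki \cite{LP} and Ye \cite{Ye}, which concern a measure with constant Jacobian. In our setting there is no formula for the density, and the Jacobian is as unknown as the map.\medskip

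In this paper we show that the answer is nevertheless yes for trigonometric circle maps. We find all such maps that share an invariant density bounded above and below, allowing arbitrary degrees and any number of frequencies. We also solve the corresponding problem for maps of nonzero degree with Gaussian noise of unknown strength. We are not aware of an earlier classification of this kind for polynomial or trigonometric maps.

Equality of invariant measures is a linear relation between inverse branches. Studying such relations by monodromy is an idea from the polynomial moment problem \cite{DvdK,PM}. The main difficulty here is that the relation contains the invariant density, whose continuation may branch along the orbits of the complex critical points (compare \cite{Ruelle} for real critical points). We assume nothing about these orbits. Instead we continue the density along a random path to a sheet on which it is holomorphic in very large discs, and we carry out the monodromy argument there.

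%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement of problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathbb{S}^1=\R/\Z$ and $\Phi_n(x)=e^{2\pi i nx}$. A \emph{trigonometric circle map} is a map of $\mathbb{S}^1$ with a lift
\begin{equation}\label{eq:f}
f(x)=d\,x+\sum_{|n|\le N}a_n\Phi_n(x),\qquad d\in\Z,\quad a_{-n}=\overline{a_n}.
\end{equation}
We use the same letter for the map, the lift and its entire extension. The integer $d$ is the \emph{degree}. The linear term is not written in \cite{KKS}, but it is needed to include the diffeomorphisms discussed there. The \emph{frequencies} of $f$ are the $n\ge1$ with $a_n\neq0$, and $f$ is \emph{$s$-sparse} if it has at most $s$ of them. If $f$ is not affine, then $N$ denotes its largest frequency and $n_f$ the greatest common divisor of its frequencies. We write $\F$ for the set of non-affine maps \eqref{eq:f} with $d\ne0$.

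We consider the system
\[
x_{k+1}=f(x_k)+\eta_k \pmod 1
\]
with independent $\mathcal{N}(0,\sigma^2)$ variables $\eta_k$ and $\sigma\ge0$. Let $G_\sigma$ be the law of $\eta_k$ modulo $1$. A probability measure $\nu$ is \emph{stationary for $(f,\sigma)$} if
\[
\nu=G_\sigma*f_*\nu .
\]
The goal is to determine $f$ and $\sigma$ from $\nu$. Note that convolution with $G_\sigma$ is injective and commutes with the isometries $x\mapsto\pm x+c$ of the circle.

For $\sigma>0$ there is exactly one stationary measure. Its density $h$ is positive on $\R$ and entire, with $|h(x+iy)|\le e^{y^2/(2\sigma^2)}h(x)$. For $\sigma=0$ stationarity means invariance, and we assume that $\nu$ has a density with
\begin{equation}\label{eq:bounds}
\xi_h\le h\le \xi_h^{-1}\qquad\text{for some }\xi_h>0 .
\end{equation}
A lower bound is also assumed in \cite{KKS}, whereas the upper bound is an additional assumption. Both hold for orientation-preserving analytic diffeomorphisms with Diophantine rotation number \cite{Yoccoz}. They also hold if $f$ is \emph{expanding}, that is, if $|(f^q)'|>1$ on $\R$ for some $q$. Indeed, an analytic expanding map has a unique absolutely continuous invariant probability measure, and its density is positive and real analytic \cite{KS,Krz}.

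Analyticity of the map does not give uniqueness. All finite Blaschke products fixing the origin preserve Lebesgue measure on the unit circle, and the entire functions $f$ and $f\circ f$ always have an invariant measure in common. Within the class \eqref{eq:f}, all affine maps of nonzero degree preserve Lebesgue measure, and symmetries cause a further ambiguity. For example, $f(x)=2x+a\sin 2\pi x$ with small $a$ has an even invariant density, which is also invariant under $-f$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Identifiability guarantees for circle maps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Two groups describe the ambiguity in the last example.

\begin{definition}
We denote by $\Sym(\nu)$ the group of isometries of $\mathbb{S}^1$ that preserve $\nu$, and by $\Sym(f)$ the group of isometries $\iota$ with $f'\circ\iota=f'$.
\end{definition}

For non-affine $f$, the rotations in $\Sym(f)$ are those by multiples of $1/n_f$. Hence $\Sym(f)$ has at most $2n_f$ elements, and it is trivial if the frequencies are coprime and $f'$ has no axis of symmetry. Our main result says that there is no other ambiguity.

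\begin{theorem}\label{thm:det}
Let $\nu$ satisfy \eqref{eq:bounds} and be invariant under a non-affine trigonometric circle map $f$. Then $\Sym(\nu)\subset\Sym(f)$, and the trigonometric circle maps that preserve $\nu$ are exactly
\[
\iota\quad\text{and}\quad\iota\circ f,\qquad \iota\in\Sym(\nu).
\]
In particular, only affine trigonometric circle maps preserve Lebesgue measure.
\end{theorem}

With noise, no assumption on the dynamics is needed. The map may have critical points and any number of attractors.

\begin{theorem}\label{thm:noise}
Let $\nu$ be stationary for $(f,\sigma)$, where $f\in\F$ and $\sigma>0$. Then $\Sym(\nu)\subset\Sym(f)$. For $g\in\F$ and $\sigma'\ge0$, the measure $\nu$ is stationary for $(g,\sigma')$ if and only if $\sigma'=\sigma$ and $g=\iota\circ f$ with $\iota\in\Sym(\nu)$.
\end{theorem}

For sparse maps, a few time averages contain all this information. Let $\mathcal{A}_s$ be the set of pairs $(f,\sigma)$ such that $f\in\F$ is $s$-sparse and either $\sigma>0$, or $\sigma=0$ and $f$ is expanding. Let $\nu_{f,\sigma}$ be the absolutely continuous stationary measure of such a pair.

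\begin{corollary}\label{cor:sparse}
Let $M=4s+5$. For almost every $(t_1,\dots,t_M)\in[0,1]^M$ the following holds for all $(f,\sigma),(g,\sigma')\in\mathcal{A}_s$ simultaneously. If
\[
\nu_{f,\sigma}([0,t_i])=\nu_{g,\sigma'}([0,t_i]),\qquad i=1,\dots,M,
\]
then $\sigma=\sigma'$ and $g=\iota\circ f$ for some $\iota\in\Sym(f)$.
\end{corollary}

The number $M$ does not depend on $N$ or $d$. The passage from injectivity to finitely many measurements is the dimension count of Sontag \cite{Sontag}; see also \cite{APSS,WS}. Our contribution is the injectivity. All three statements concern exact data and give no error rates. We do not treat unbounded invariant densities or noisy maps of degree zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorems 1 and 2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both theorems follow from an independence property of inverse branches. An \emph{inverse germ} of $f$ at $w_0$ is a holomorphic germ $\chi$ with $f(\chi(w))=w$. It is \emph{real} if $w_0$ and $\chi(w_0)$ are real. Two germs $\chi,\tilde\chi$ are \emph{equivalent} if $\tilde\chi=A\circ\chi$ for an affine function $A$. We use two conditions on $h$.

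\begin{enumerate}
\item[(C1)] $h$ is the invariant density of an expanding map $F\in\F$.
\item[(C2)] $h$ is entire and $1$-periodic, and $|h(z)|\le C\exp(C|\Im z|^2)$.
\end{enumerate}

\begin{theorem}\label{thm:indep}
Let $\chi_1,\dots,\chi_r$ be real inverse germs at $w_0$ of $f_1,\dots,f_r\in\F$, and let $J$ be the set of $j$ such that $\chi_j$ is equivalent to $\chi_1$. Put $E_j=\pm h(\chi_j)\chi_j'$, with arbitrary signs, and $E_J=\sum_{j\in J}E_j$.
\begin{enumerate}
\item[(a)] If (C1) holds and $E_1+\dots+E_r=0$, then $E_J=0$.
\item[(b)] If (C2) holds and $E_1+\dots+E_r$ extends to an entire function, then $E_J$ is constant.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:indep}. We first relate \eqref{eq:bounds} to (C1).

\begin{lemma}\label{le:exp}
A trigonometric circle map $f$ that preserves a density with \eqref{eq:bounds} has no real critical point, so $d\neq0$. If $|d|\ge2$, it is expanding.
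\end{lemma}

\begin{proof}
For every arc $I$ we have $\nu(f(I))\ge\nu(I)$, so $|f'|\ge\xi_h^2$. If $|d|\ge2$ and $I$ is short, then $f^{-1}(f(I))$ has a second component of length comparable to that of $I$. Hence $\nu(f(I))\ge(1+c)\nu(I)$ for some fixed $c>0$, and $|(f^q)'|\ge\xi_h^2(1+c)^q$.
\end{proof}

We call $(f,\sigma,\nu)$ \emph{admissible} if $f\in\F$, the measure $\nu$ is stationary for $(f,\sigma)$, and either $\sigma>0$, or $\sigma=0$, $|d|\ge2$ and \eqref{eq:bounds} holds. The first alternative gives (C2), and the second gives (C1).

For $f\in\F$ put $m=\gcd(d,n_f)$. Then $f(x)=f_0(mx)$, where the degree $d_0$ and the frequencies of $f_0\in\F$ have greatest common divisor $1$. Let $\mu$ be the image of $\nu$ under $x\mapsto mx$, and let $h_\mu$ be its density. Then $f_*\nu=(f_0)_*\mu$. If $(f,\sigma,\nu)$ is admissible, then so is $(mf_0,m\sigma,\mu)$.

Near a real point $w_0$ that is not a critical value modulo $1$, the density of $f_*\nu$ is $\sum h(\chi)|\chi'|$. The sum runs over the real germs with $f(\chi(w))-w\in\Z$, counted modulo $1$. Each is an inverse germ of some $f-k\in\F$. We can represent these germs as $(\chi_0+i)/m$, where $0\le i<m$ and $\chi_0$ runs over the corresponding germs for $f_0$.

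Different germs $\chi_0$ are not equivalent. Indeed, if $f_0\circ A-f_0$ is an integer constant, then $A$ is a translation by some $t$, and $d_0t$ and $nt$ are integers for all frequencies $n$ of $f_0$. Thus $t\in\Z$. Therefore the equivalence class of $\chi_0$ contributes exactly
\begin{equation}\label{eq:class}
h_\mu(\chi_0)\,|\chi_0'|
\end{equation}
to the density of $f_*\nu$.

\begin{lemma}\label{le:sigma}
Let $\nu$ be stationary for $(f,\sigma)$, where $f\in\F$ and $\sigma\ge0$.
\begin{enumerate}
\item[(a)] If the density of $\nu$ satisfies (C2), then the density of $f_*\nu$ is not entire.
\item[(b)] If $\nu$ is also stationary for $(g,\sigma')$ with $g\in\F$, then $\sigma=\sigma'$ and $f_*\nu=g_*\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise all the functions \eqref{eq:class} are constant by Theorem~\ref{thm:indep}(b). Then $f_*\nu$ is Lebesgue measure, and so are $\nu$ and $\mu$. Hence $\chi_0'$ is constant and $f$ is affine, a contradiction.

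(b) Suppose that, say, $\sigma<\sigma'$. Then (C2) holds, and $f_*\nu=G_{(\sigma'^2-\sigma^2)^{1/2}}*g_*\nu$ has an entire density, contrary to (a). So $\sigma=\sigma'$, and we can cancel $G_\sigma$.
\end{proof}

\begin{lemma}\label{le:compare}
Let $(f,\sigma,\nu)$ be admissible, and let $g\in\F$ satisfy $g_*\nu=f_*\nu$. Then there are $m'\in\Z\setminus\{0\}$ and $b\in\R$ such that $g(x)=f_0(m'x+b)$ modulo $1$ and the image of $\nu$ under $x\mapsto m'x+b$ is $\mu$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:indep} to the difference of the densities of $f_*\nu$ and $g_*\nu$, at a point that is not a critical value of either map modulo $1$, and to the class of one germ $\chi_0$.

Suppose that this class contains no germ coming from $g$. If $\sigma=0$, then \eqref{eq:class} vanishes, which contradicts $h_\mu>0$. If $\sigma>0$, it is constant, so $h_\mu=cf_0'$. Then $f_0$ is monotone and $f_*\nu=(f_0)_*\mu$ is Lebesgue measure, which contradicts Lemma~\ref{le:sigma}(a).

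Hence $g(x)=f_0(m'x+b)$ modulo $1$, with real $m'\ne0$ and $b$. The products of $m'$ with $d_0$ and with the frequencies of $f_0$ are integers, so $m'\in\Z$. Let $\mu'$ be the image of $\nu$ under $x\mapsto m'x+b$. The class of $\chi_0$ contributes $(h_\mu-h_{\mu'})(\chi_0)|\chi_0'|$ to the difference of the densities. By Theorem~\ref{thm:indep} this is constant, so $h_\mu-h_{\mu'}=cf_0'$. Integration over $[0,1]$ gives $cd_0=0$, and thus $\mu=\mu'$.
\end{proof}

\begin{lemma}\label{le:sym}
If $(f,\sigma,\nu)$ is admissible, then $\Sym(\nu)\subset\Sym(f)$.
\end{lemma}

\begin{proof}
Every $\iota\in\Sym(\nu)$ preserves $f_*\nu$, so Lemma~\ref{le:compare} applies to $g=\iota\circ f$. Comparing degrees gives $m'=m$ for a rotation and $m'=-m$ for a reflection.

If $\iota(x)=x+t$, we get $f(x)+t=f(x+t')$ modulo $1$. Differentiation shows that $t'\in n_f^{-1}\Z$. Then $t=dt'$ modulo $1$, so $t\in n_f^{-1}\Z$ and $\iota\in\Sym(f)$.

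If $\iota(x)=c-x$, we get $c-f(x)=f(c'-x)$ modulo $1$ with $c'=b/m$. So $x\mapsto c'-x$ belongs to $\Sym(f)$. The measure $\mu$ is invariant under $y\mapsto mc-y$ and, by Lemma~\ref{le:compare}, under $y\mapsto mc'-y$. Hence it is invariant under the rotation by $m(c-c')$. The first case, applied to $(mf_0,m\sigma,\mu)$, gives $m(c-c')\in(m/n_f)\Z$. Thus $c-c'\in n_f^{-1}\Z$ and $\iota\in\Sym(f)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:det} and \ref{thm:noise}]
The maps listed in the theorems clearly have $\nu$ as a stationary measure. For the converse, first let $(f,\sigma,\nu)$ be admissible, and let $\nu$ be stationary for $(g,\sigma')$ with $g\in\F$. Lemmas~\ref{le:sigma} and \ref{le:compare} give $\sigma'=\sigma$ and $g(x)=f_0(m'x+b)$. They also show that $\mu$ is stationary for both $(mf_0,m\sigma)$ and $(m'f_0+b,|m'|\sigma)$. Applying the two lemmas to these pairs, we obtain $m'f_0+b=mf_0\circ A$ modulo $1$ for an affine $A$. Comparing the largest frequencies shows that $A$ has slope $\pm1$, and comparing degrees shows that $m'=\pm m$.

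The isometry $y\mapsto\pm y+b$ therefore preserves $\mu$. By Lemma~\ref{le:sym} it belongs to $\Sym(mf_0)$, so
\[
g'(x)=\pm mf_0'(\pm mx+b)=\pm f'(x).
\]
Hence $g=\iota\circ f$ for an isometry $\iota$, and $\iota_*\nu=G_\sigma*g_*\nu=\nu$. Together with Lemma~\ref{le:sym}, this proves Theorem~\ref{thm:noise}. By Lemma~\ref{le:exp}, it also proves the assertions of Theorem~\ref{thm:det} on $\Sym(\nu)$ and on non-affine maps when $|d|\ge2$.

Now let $\sigma=0$ and $|d|=1$, and let $g\in\F$ preserve $\nu$. Then $g$ has degree $\pm1$ too, since otherwise we could exchange the roles of $f$ and $g$ above. With $H(x)=\int_0^xh$ we have $H\circ f=dH+\text{const}$, and similarly for $g$. Degree $-1$ would give $f\circ f=\mathrm{id}$ on $\C$, which is impossible because $f$ has complex critical points. So both maps have degree $1$, and they commute.

We finish with a growth argument of the kind used for permutable entire functions (cf.\ \cite{Baker}). Let $b_n$ be the coefficients of $g$ and $N'$ its largest frequency. Choose $x\in\R$ such that neither $a_{-N}\Phi_{-N}(x)$ nor $b_{-N'}\Phi_{-N'}(x)$ is real. On the ray $z=x+iy$, $y\to+\infty$, we have $|\Im f|\asymp|f|\to\infty$ and $|\Im g|\asymp|g|\to\infty$. Let $\varsigma$ and $\varsigma'$ be the eventual signs of $\Im g$ and $\Im f$. Then $f\circ g=g\circ f$ gives
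\[
a_{-\varsigma N}\,\Phi_{-\varsigma N}(g(z))=b_{-\varsigma'N'}\,\Phi_{-\varsigma'N'}(f(z))\,(1+o(1)).
\]
So $\varsigma Ng-\varsigma'N'f$ converges along the ray. This function has the form \eqref{eq:f} and must therefore be constant. Its degree is $\varsigma N-\varsigma'N'=0$, so $g=f+c$, and the rotation by $c$ preserves $\nu$. Moreover, for $\iota\in\Sym(\nu)$ the map $\iota\circ f$ has degree $1$, so $\iota$ is a rotation. It commutes with $f$, because $H$ conjugates both to translations. Hence $\iota\in\Sym(f)$.

Finally, $\nu$ is not Lebesgue measure, as $\Sym(\nu)$ is finite. An affine map of degree at least $2$ in modulus has no other absolutely continuous invariant probability measure. So by Lemma~\ref{le:exp} the affine maps that preserve $\nu$ are isometries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Split $\mathcal{A}_s$ into countably many families by fixing the degree, the set of frequencies and whether $\sigma=0$. Each family is parametrized by $p$ in an open set of dimension at most $2s+2$. The function $H_p(t)=\int_0^th_p$ is real analytic in $(p,t)$ by analytic perturbation theory. Indeed, near a given $p$ the transfer operator (of an iterate, if $\sigma=0$) is compact on the bounded periodic holomorphic functions in a thin strip, depends holomorphically on $p$, and has $1$ as a simple eigenvalue.

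For two families, consider the set of $(p,p',t_1,\dots,t_M)$ with $H_p\not\equiv H_{p'}$ and $H_p(t_i)=H_{p'}(t_i)$ for all $i$. It is a real analytic subset of an open set, hence a countable union of manifolds. Its fibers over $(p,p')$ are countable, so these manifolds have dimension at most $4s+4<M$. Their projections to the $t$-coordinates are null sets. Off these null sets, equal measurements imply equal measures, and Theorems~\ref{thm:det} and \ref{thm:noise} apply.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem 3}\label{sec:indep}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $D(a,\varrho)$ denote the open disc with center $a$ and radius $\varrho$. We use two classical results. By Bloch's theorem, the image of a holomorphic function $\zeta$ on $D(a,\varrho)$ contains a disc of radius $c\varrho|\zeta'(a)|$, where $c>0$ is absolute. By Neumann's lemma \cite{Neumann}, no group is a finite union of cosets of subgroups of infinite index.

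We begin by describing inverse branches near infinity. For $C>0$ let
\[
\Pi_C=\{\ell\in\C:\ \Re\ell>C+2\log(1+|\Im\ell|)\}.
\]

\begin{lemma}\label{le:inverse}
Let $f\in\F$.
\begin{enumerate}
\item[(a)] The critical values of $f$ lie in at most $2N$ cosets of $\Z$. Every inverse germ $\chi$ can be continued along every path that avoids them. For a path of length $L$ from $w_0$ to $w$,
\[
|\chi(w)|\le C\big(1+L+|w|+e^{2\pi N|\Im\chi(w_0)|}\big).
\]
\item[(b)] For each disc $B\ni w_0$, all but finitely many inverse germs at $w_0$ extend to bounded holomorphic functions on $B$.
\item[(c)] Let $\varsigma=\pm1$, $\alpha=\varsigma/(2\pi N)$ and $a_{-\varsigma N}\Phi_{-\varsigma N}(c)=1$. For large $C$ and $\ell\in\Pi_C$, the equation $f(z)=e^\ell$ has exactly one solution $Z(\ell)$ in $D(i\alpha\ell+c,\frac1{4N})$. The function $Z$ is holomorphic and injective, and for some $\varepsilon>0$
\begin{equation}\label{eq:Z}
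Z(\ell)=i\alpha\ell+c+O(e^{-\varepsilon\Re\ell}).
\end{equation}
\item[(d)] Let $b>0$ be such that the half-plane $\{\pm\Im w>b\}$ contains no critical value. Then every inverse branch on this half-plane equals $Z(\log w)$ for large $|w|$, where $\log$ is the principal branch and $Z$ is as in (c).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are at most $2N$ critical points modulo $1$, and $|f'(z)|\ge C^{-1}e^{2\pi N|\Im z|}$ outside a strip $|\Im z|\le y_0$. Hence $\exp(2\pi N\max(|\Im\chi|,y_0))$ is a Lipschitz function of the arclength of the path, with a constant depending only on $f$. From \eqref{eq:f} and $d\ne0$ we get
\begin{equation}\label{eq:size}
|\chi(w)|\le C\big(|w|+e^{2\pi N|\Im\chi(w)|}\big).
\end{equation}
This proves the estimate. In particular lifts stay bounded, so continuation can stop only at a critical point.

(b) By \eqref{eq:size}, each horizontal strip contains only finitely many preimages of $w_0$. If $|\Im\chi(w_0)|$ is large, then the lifts of the segments from $w_0$ in $B$ stay bounded and do not reach the strip $|\Im z|\le y_0$.

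(c) On $\Pi_C$ we have $|\ell|e^{-\Re\ell}=O(e^{-\Re\ell/2})$. Therefore
\[
e^{-\ell}f(i\alpha\ell+c+t)=\Phi_{-\varsigma N}(t)+O(e^{-\varepsilon\Re\ell}),\qquad|t|\le1,
\]
and Rouch\'e's theorem gives a unique simple solution, which satisfies \eqref{eq:Z}. If $Z(\ell)=Z(\ell')$, then $e^\ell=e^{\ell'}$ and $|\ell-\ell'|<\pi$, so $\ell=\ell'$.

(d) Let $w=\pm it$ with $t\to+\infty$. Since $|\Im f(z)|\le Ce^{2\pi N|\Im z|}$, we have $e^{2\pi N|\Im\chi|}\ge t/C$. So $\Im\chi$ has an eventual sign $\varsigma$, and $\chi'=O(1/t)$, which gives $\chi=O(\log t)$. Hence $a_{-\varsigma N}\Phi_{-\varsigma N}(\chi)=w(1+o(1))$, and $\chi=i\alpha\log w+c+o(1)$ for some $c$ as in (c). The claim follows from the uniqueness in (c) and the identity theorem.
\end{proof}

From now on we use the notation of Theorem~\ref{thm:indep}. Moving $w_0$ slightly, we assume that no critical value of any $f_j$ has real part $w_0$. This excludes only a discrete set of points. For $j\in J$ we write $\chi_j=A_j\circ\chi_1$. Then $f_j\circ A_j=f_1$, so $A_j$ has slope $d_1/d_j$, where $d_j$ is the degree of $f_j$. The next lemma separates the class $J$ from the other germs.

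\begin{lemma}\label{le:loop}
For every disc $B\ni w_0$ there is a loop at $w_0$, avoiding the critical values of all $f_j$, along which each $\chi_j$ with $j\in J$ returns to itself and each other $\chi_j$ turns into a bounded holomorphic function on $B$.
\end{lemma}

\begin{proof}
Let $V$ be the set of all these critical values, and let $\mathcal{G}$ be the stabilizer of $\chi_1$ in $\pi_1(\C\setminus V,w_0)$. It fixes $\chi_j$ for all $j\in J$. By Lemma~\ref{le:inverse}(b) and Neumann's lemma, it suffices to show that the $\mathcal{G}$-orbit of $\chi_j$ is infinite for $j\notin J$.

Suppose that it is finite. The germ $\tau=\chi_j\circ f_1$ at $\chi_1(w_0)$ can be continued along all paths avoiding the discrete set $X=f_1^{-1}(V)$, and it has finitely many branches. Let $Z^\pm$ be functions as in Lemma~\ref{le:inverse}(c) for $f_1$, with $\varsigma=\pm1$. Apply Lemma~\ref{le:inverse}(d) for $f_j$ to the branches of $\tau$ at the points $Z^\pm(\log(it))$, $t\to+\infty$. It shows that for large $C$ all branches of $\tau$ on $Z^\pm(\Pi_C)$ have the form $\tilde Z\circ(Z^\pm)^{-1}$, with $\tilde Z$ as in (c) for $f_j$. Each of them is thus of the form
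\begin{equation}\label{eq:tau}
az+c+O(e^{-\varepsilon|\Im z|}),\qquad a\in\R.
\end{equation}
By \eqref{eq:Z} and Rouch\'e's theorem, the two sets $Z^\pm(\Pi_C)$ cover a region $|\Im z|\ge C'\log(2+|z|)$. Any other point $z\notin X$ can be reached from this region by a path in $\C\setminus X$ whose length and imaginary part are $O(\log(2+|z|))$. The image of this path under $f_1$ has length $(2+|z|)^{O(1)}$, and at its starting point $|\Im\tau|=O(\log(2+|z|))$. By Lemma~\ref{le:inverse}(a), all branches satisfy $|\tau(z)|\le(2+|z|)^{O(1)}$.

The elementary symmetric functions of the branches therefore have removable singularities on $X$ and are polynomials. So $\tau$ is algebraic. An algebraic function that decays exponentially along a ray is zero, so the error in \eqref{eq:tau} vanishes. Hence $\tau$ is affine and $j\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(b)]
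Continuation along the loop of Lemma~\ref{le:loop} shows that $E_J$ extends to every disc $B$, so it is entire. We have
\[
E_J(f_1(z))\,f_1'(z)=\sum_{j\in J}\pm\frac{d_1}{d_j}\,h(A_j(z)).
\]
The right-hand side has a positive integer period $L$, so $E_J$ has period $d_1L$. Inserting $z=Z(\log w)$ and using (C2) gives $\log|E_J(w)|\le C\log^2|w|$ for large $|w|$. A periodic entire function of order less than one is constant.
\end{proof}

For part (a) we have to continue $h$ into the complex plane. Let $F$ be as in (C1), and let $d$ now denote its degree. Choose $q$ with $|(F^q)'|\ge4$ on $\R$, and put $\theta_i(x)=(F^q)^{-1}(x+i)$ for $1\le i\le|d|^q$. For small $\delta>0$, the functions $h$ and $\theta_i$ are holomorphic on the strip $|\Im z|<2\delta$, where $h$ is bounded, $|\Im\theta_i|<\delta$, and
\begin{equation}\label{eq:PF}
h=\pm\sum_i(h\circ\theta_i)\,\theta_i'.
\end{equation}
The set
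\[
P_n=\bigcup_{k=1}^nF^k(\{F'=0\})+\Z
\]
consists of $O(n)$ cosets of $\Z$.

\begin{definition}
A holomorphic function $u$ on a domain $\Omega\ne\C$ has \emph{finite valence} if the cardinality of $u^{-1}(z+\Z)$ is bounded uniformly in $z$. A \emph{term of order $k$ over $u$} at $a\in\Omega$ is a germ of a differential $\pm h(\zeta)\,\dd\zeta$, where $\zeta$ is holomorphic at $a$, $F^k\circ\zeta-u$ is an integer constant, and $|\Im\zeta(a)|<\delta$.
\end{definition}

An injective function with bounded real part has finite valence. If $u$ has finite valence, then $u^{-1}(P_n)$ has $O(n)$ points.

\begin{lemma}\label{le:cont}
Let $u$ have finite valence, and put $r_n(a)=\dist(a,u^{-1}(P_n)\cup\partial\Omega)$. There are $\kappa,C>0$, independent of $n$, such that every term of order $k\le n$ at a point $a$ with $r_n(a)>0$ has the following properties.
\begin{enumerate}
\item[(a)] It extends holomorphically to $D(a,\kappa r_n(a))$, where $|h(\zeta)\zeta'|\le C/r_n(a)$. At every point of this disc it is a sum of $|d|^q$ terms of order $k+q$.
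\item[(b)] If $\beta$ is a path from $a$ with $k+C+C\int_\beta|\dd z|/r_n(z)\le n$, then the term can be continued along $\beta$. At every point of $\beta$ the continuation is a sum of at most $|d|^n$ terms of order at most $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $D(a,r_n(a))$ the function $u$ avoids $P_n$. By $k$ applications of Lemma~\ref{le:inverse}(a) and the monodromy theorem, $\zeta$ extends to this disc. If values of $\zeta$ are congruent modulo $1$, then so are the corresponding values of $u$. Hence the discs contained in the image of $\zeta$ have radius bounded in terms of the valence of $u$ alone. By Bloch's theorem, $|\zeta'|\le C/r_n(a)$ on $D(a,r_n(a)/2)$. For small $\kappa$ we get $|\Im\zeta|<2\delta$ on $D(a,\kappa r_n(a))$. Now \eqref{eq:PF} applies, and the functions $\theta_i\circ\zeta$ define terms of order $k+q$.

(b) Follow $\beta$ until it leaves $D(a,\kappa r_n(a)/2)$, apply (a), and repeat from the exit point. Since $r_n$ is $1$-Lipschitz, each completed step contributes at least $\kappa/4$ to the integral. Each step raises the order by $q$ and multiplies the number of terms by $|d|^q$.
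\end{proof}

The integral in (b) grows with $n$, but along a random path it grows only like $\sqrt n$. A \emph{chain} in $\Omega$ is a finite sequence of discs $D(z_i,\varrho_i)$ with
\[
|z_{i+1}-z_i|\le\varrho_i,\qquad\varrho_i/2\le\varrho_{i+1}\le2\varrho_i,\qquad D(z_i,4\varrho_i)\subset\Omega.
\]

\begin{lemma}\label{le:random}
Choose points $y_i$ independently and uniformly in the discs of a chain, and let $I_i=[y_i,y_{i+1}]$. If $S$ has at most $n$ points, where $n\ge1$, then for all $x>0$
\[
\mathbb{E}\int_{I_i}\frac{|\dd z|}{\dist(z,S\cup\partial\Omega)}\le C\sqrt n,
\qquad
\mathbb{P}\big(\dist(I_i,S)<x\big)\le\frac{Cnx}{\varrho_i},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The segment $I_i$ has length at most $4\varrho_i$ and distance at least $\varrho_i$ from $\partial\Omega$. For each $t\in[0,1]$, the point $(1-t)y_i+ty_{i+1}$ has a density bounded by $C/\varrho_i^2$. So it is within $x$ of $S$ with probability at most $\min(1,Cnx^2/\varrho_i^2)$. Its reciprocal distance to $S$ therefore has expectation at most $C\sqrt n/\varrho_i$, which gives the first bound. The second is trivial for $x\ge\varrho_i$. Otherwise it follows from a union bound, with $2x$ in place of $x$, over $O(\varrho_i/x)$ equally spaced values of $t$.
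\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(a)]
Since $w_0$ can be varied, it is enough to show that $E_J(w_0)=0$. We regard $E_j\,\dd w$ as a differential, so that we may change variables freely.

\medskip\noindent\emph{Step 1: Reaching a neighborhood of infinity.}
Continue $\chi_j$ up the line $\Re w=w_0$. By Lemma~\ref{le:inverse}, it eventually equals $Z_j(\log w)$, where
\[
Z_j(\ell)=i\alpha_j\ell+c_j+o(1),\qquad\alpha_j=\pm\frac1{2\pi N_j},
\]
on a common domain $\Pi=\Pi_C$, and $N_j$ is the largest frequency of $f_j$. Choose $b>0$ such that the critical values of $F$ lie in $|\Im z|<b$, and enlarge $C$ so that $|\Im Z_j|>b+1$ on $\Pi$. Fix $T$ such that $\log w\in\Pi$ and $\chi_j(w)=Z_j(\log w)$ near $w_0+iT$.

On a thin rectangle around $[w_0,w_0+iT]$, each $\chi_j$ is injective and bounded. At all points near $w_0$, the differential $E_j\,\dd w$ is a term of order $0$ over $\chi_j$. Apply Lemmas~\ref{le:cont} and \ref{le:random} to a fixed chain of small discs along the segment, with $n$ large. We obtain a path $\gamma_0$ from $w_0$ to a point $w_1$ near $w_0+iT$ along which all $E_j$ can be continued. At $w_1$, each $E_j\,\dd w$ is a finite sum of terms of positive order over $\chi_j$.

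Pass to the variable $\ell=\log w$. If $\zeta$ defines one of these terms, of order $k$, then $F^{k-1}\circ\zeta=\phi\circ Z_j$. Here $\phi$ is an inverse branch, on a half-plane $\{\pm\Im z>b\}$, of a map that differs from $F$ by an integer. By Lemma~\ref{le:inverse}(c) and (d), $\phi$ extends to
\[
\Sigma_j=\{\pm\Im z>b+1\}\cup\{|z|>C',\ |\arg(\mp iz)|<3\pi/4\},
\]
where it is injective and has bounded real part. So $\phi$ has finite valence on $\Sigma_j$, and $\phi\circ Z_j$ has finite valence on $\Pi$. Our term is a term of order $k-1$ over $\phi\circ Z_j$ at all points of a small disc around $\ell_1=\log w_1$. Only finitely many functions $\phi$ occur. Everything chosen so far, and every implied constant below, is independent of the parameter $K$ that we introduce next.

\medskip\noindent\emph{Step 2: A sheet with large discs.}
Let $K$ be large and $n=\lfloor K^{1/10}\rfloor$. The sets $\phi^{-1}(P_n)$ have $O(n)$ points altogether, and $nK^{2/3}=o(K)$. So there is a multiple $\Theta\in[K,2K]$ of $N_1\cdots N_r$ such that all the integers
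\[
k_j=2\pi\alpha_j\Theta=\pm\Theta/N_j
\]
have distance at least $K^{2/3}$ from these points. Put
\[
\omega_j=2\pi\alpha_jd_j,\qquad w_*=w_0+\omega_1\Theta+iK^3,\qquad\ell_*=\log w_*-2\pi i\Theta .
\]
Then $\Re\ell_*=3\log K+o(1)$ and $Z_j(\ell_*)=k_j+O(\log K)$.

Go from $\ell_1$ horizontally to the line $\Re\ell=K$, then vertically to the height of $\ell_*$, and then horizontally to $\ell_*$. Along this route $\dist(\ell,\partial\Pi)\asymp\Re\ell$. So there is a chain in $\Pi$ of $O(\log K)$ discs, with radii comparable to the real parts of their centers, that starts with a small fixed disc around $\ell_1$ and ends with a disc centered at $\ell_*$. Let $S$ be the union of the sets $(\phi\circ Z_j)^{-1}(P_n)$. It has $O(n)$ points.

By Lemma~\ref{le:random} and Markov's inequality, with probability at least $1/2$ the random polygon satisfies
\[
\int\frac{|\dd\ell|}{\dist(\ell,S\cup\partial\Pi)}=O(\sqrt n\log K)=o(n).
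\]
The probability that a segment meeting $\Re\ell\ge K^{1/3}$ comes within $K^{1/10}$ of $S$ is $O(K^{-2/15}\log K)$. Fix a polygon for which the integral bound holds and no such segment exists. Complete it by two segments to a path $\beta$ from $\ell_1$ to $\ell_*$. On the first added segment our terms remain terms. The last one adds $O(1)$ to the integral, because $\dist(\ell_*,S)\ge cK^{2/3}$.

By Lemma~\ref{le:cont}(b), all $E_j\,\dd w$ can be continued along $\beta$. Lemma~\ref{le:cont}(a) gives two further properties for large $K$.
\begin{enumerate}
\item[(i)] At each point $\ell$ of $\beta$ with $\Re\ell\ge K^{1/3}$, the continued differentials are holomorphic on $D(\ell,10)$.
\item[(ii)] At $\ell_*$, the continuation of $E_j\,\dd w$ equals $h_j(z)\,\dd z$ in the variable $z=Z_j(\ell)$, where $h_j$ is holomorphic on $D(k_j,\sqrt K)$ and bounded there by $\exp(K^{1/3})$.
\end{enumerate}
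For (ii), note that in the variable $z$ we have $O(|d|^n)$ terms of order at most $n$ over the functions $\phi$ on $\Sigma_j$, and $r_n(Z_j(\ell_*))\ge K^{2/3}/2$ for each of them.

\medskip\noindent\emph{Step 3: Monodromy on this sheet.}
We have $f_j(z+k_j)=f_j(z)+\omega_j\Theta$. Therefore, near $w_*$,
\[
Z_j(\log w-2\pi i\Theta)=k_j+Z_j\big(\log(w-\omega_j\Theta)\big),
\]
by the uniqueness in Lemma~\ref{le:inverse}(c), since both sides solve $f_j(z)=w$ and differ by $o(1)$. Put $v=w-\omega_1\Theta$. Near $v=w_0+iK^3$ the continued relation reads
\begin{equation}\label{eq:far}
\sum_{j=1}^rh_j(k_j+\tilde\chi_j(v))\,\tilde\chi_j'(v)=0,
\qquad
\tilde\chi_j(v)=Z_j\big(\log(v+(\omega_1-\omega_j)\Theta)\big).
\end{equation}
Move $v$ vertically down to $w_0$. On the way all $\tilde\chi_j$ are $O(\log K)$, so \eqref{eq:far} persists by (ii). If $\omega_j=\omega_1$, then $\tilde\chi_j$ becomes the original germ $\chi_j$. This applies to all $j\in J$, because $Z_j=A_j\circ Z_1$ gives $\alpha_j=\alpha_1d_1/d_j$. If $\omega_j\ne\omega_1$, then $\tilde\chi_j$ becomes a function that is holomorphic and $O(\log K)$ on $|v|<\sqrt K$.

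Fix $\lambda$, independent of $K$, such that the half-strip $\{\Re\ell>\lambda-1,\ |\Im\ell|<10\}$ lies in $\Pi$ and $e^{\lambda-1}>|w_0+iT|$. Apply Lemma~\ref{le:loop} to $B=D(0,e^\lambda)$ and the germs $\chi_j$ with $\omega_j=\omega_1$. The loop and its lifts do not depend on $K$, so for large $K$ we can continue \eqref{eq:far} along it. Afterwards the summands with $j\in J$ are unchanged, and all others are holomorphic on $B$. Hence the germ
\[
W(v)=\sum_{j\in J}h_j(k_j+\chi_j(v))\,\chi_j'(v)
\]
at $w_0$ extends holomorphically to $B$.

\medskip\noindent\emph{Step 4: Returning to the original sheet.}
We use the following observation twice. If $U$ is holomorphic on $|w|<R$ and $U(e^\ell)$ extends across a segment of the line $\Re\ell=\log R$ of length greater than $2\pi$, then $U$ has no singular point on $|w|=R$. Its radius of convergence at $0$ is then greater than $R$.

By (ii), the function $\sum_{j\in J}h_j(k_j+Z_j(\ell))Z_j'(\ell)$ is holomorphic on the rectangle
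\[
\lambda-1<\Re\ell<2K^{2/5},\qquad|\Im\ell|<10.
\]
It equals $e^\ell W(e^\ell)$ for $\Re\ell<\lambda$, as one sees by continuing $W$ up the line $\Re v=w_0$. By the observation, $W$ is holomorphic on $|v|<\exp(2K^{2/5})$. On $\Re\ell=K^{2/5}$ we have $Z_j'=O(1)$, so (ii) and the maximum principle give
\begin{equation}\label{eq:small}
|W(v)|\le C\exp(K^{1/3}-K^{2/5})\qquad\text{for }|v|\le\exp(K^{2/5}).
\end{equation}
This disc contains the vertical segment of Step 3. Hence the continuation of $E_J$ along $\gamma_0$ and $e^\beta$ coincides near $w_*$ with $U(w)=W(w-\omega_1\Theta)$.

Let $R\in[\exp(K^{2/5}),\infty]$ be the radius of convergence of $U$ at $0$, and follow $\beta$ backwards from $\ell_*$. As long as $\Re\ell<\log R$, the continuation of $E_J$ is $U$. Suppose that we reach the line $\Re\ell=\log R-1$. At the first such point, (i) extends $U(e^\ell)$ across a segment of $\Re\ell=\log R$ of length $2\sqrt{99}>2\pi$. This contradicts the definition of $R$.

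So $e^\beta$ lies in $|w|<R$, and so does the fixed path $\gamma_0$. It follows that the original germ $E_J$ at $w_0$ equals $U$. By \eqref{eq:small},
\[
|E_J(w_0)|=|W(w_0-\omega_1\Theta)|\le C\exp(K^{1/3}-K^{2/5}).
\]
Letting $K\to\infty$ gives $E_J(w_0)=0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
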